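# A SUBLOGARITHMIC APPROXIMATION ALGORITHM FOR METRIC LABELING ON PLANAR AND MINOR-FREE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *metric labeling problem*, each of the $n$ vertices of a weighted graph must receive one of $k$ labels. A vertex pays an assignment cost for its label, and an edge pays its weight times the distance between the labels of its endpoints. Calinescu, Karloff, and Rabani gave a constant-factor approximation on planar graphs for the special case called 0-extension. For the full problem, the best ratio known in polynomial time on planar graphs has been the ratio for general graphs, $O(\log m)$, where $m=\min\{n,k\}$.

We give a randomized $O(\sqrt{\log m\log\log m})$-approximation algorithm, with polynomial expected running time, for planar graphs and for all graphs excluding a fixed minor. The label metric and the nonnegative weights and assignment costs are arbitrary. The hidden constant and the degree of the polynomial depend on the excluded minor.

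**Key words.** metric labeling, 0-extension, approximation algorithm, planar graph, excluded minor

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with nonnegative edge weights $c$. Let $T$ be a set of $k$ labels with a semimetric $d$, and let $a:V\times T\to[0,\infty]$. For a *labeling* $f:V\to T$, put
$$\mathrm{asg}(f)=\sum_{u\in V}a(u,f(u)),\qquad \mathrm{sep}(f)=\sum_{uv\in E}c_{uv}\,d(f(u),f(v)).$$
METRIC LABELING, introduced by Kleinberg and Tardos [14], asks for a labeling minimizing $\mathrm{cost}(f)=\mathrm{asg}(f)+\mathrm{sep}(f)$.

On general graphs the problem can be approximated within $O(\log k)$ [14, 11] and within $O(\log n)$ [2]. It is Unique-Games-hard to approximate within $o(\log k)$ [12, 19]. In the computer vision applications that motivated it [4], however, $G$ is a weighted grid of pixels, so one would like to exploit planarity.

Calinescu, Karloff, and Rabani [5] did so for 0-EXTENSION, the special case in which some vertices have fixed labels and the others have no assignment costs. They obtained a constant ratio on graphs excluding a fixed minor. On general graphs, by contrast, the best ratio known for that problem is $O(\log k/\log\log k)$ [10], which is nearly optimal under the Unique Games Conjecture [7]. Their planar theorem covers those vision problems whose assignment costs are weighted sums of distances to given labels.

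For arbitrary assignment costs, the closest earlier work concerns stochastic embeddings of minor-free graphs into graphs of small treewidth [8, 6]. Le [17] recently obtained the optimal treewidth $O(\log n)$ at constant distortion. This gives a constant-factor approximation for METRIC LABELING in time $k^{O(\log n)}$ (Lemma 2.8), a bound that is not polynomial when both $n$ and $k$ grow. To our knowledge, no polynomial-time algorithm for weighted planar graphs and arbitrary metrics has achieved a sublogarithmic ratio.

We give such an algorithm. For every fixed $r$, it runs in expected polynomial time on $K_r$-minor-free graphs and has expected ratio $O(\sqrt{\log m\log\log m})$, where $m=\min\{n,k\}$ (Corollary 4.6). This falls short of a constant ratio, which would be the full analogue of the planar theorem of [5]. We leave that question open.

The algorithm divides both the graph and the label space. The graph is decomposed in $L$ stages, each of which poses labeling problems on minors with about $n^{1/L}$ vertices. Each of these problems is solved in about $\log_Hk$ stages, in which the number of available labels drops by a factor $H$. One combination of stages can be handled with constant loss in time roughly $H^{O((\log n)/L)}$. Paying for all combinations would give the ratio $L\log_Hk$, which is no better than $\log k$ when that time is polynomial in $n$. The main point of the paper is that the two losses nearly *add*: the ratio is $O(L\log 2L+\log_Hk)$.

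Several ingredients are borrowed. We partition after dividing edge lengths by a Lipschitz function, as in [5, Section 3]. Our functions are radii of balls of prescribed size, as in measured descent [15]. We use the connected 0-extensions of Englert et al. [9], and the exchange of lengths and capacities due to Räcke [20] and Andersen and Feige [1]. Fusing labelings along a hierarchy of label sets goes back to Kumar and Koller [16]. The charging argument that makes the losses add (Lemma 4.4) plays the role of the patching argument of Arora [3].

Section 2 collects tools. Section 3 gives the algorithm for the small minors, and Section 4 proves the main theorem. Throughout, $r$ is fixed, all hidden constants may depend on it, and $\log$ means $\log_2$. We assume that $k\ge2$ and that the optimum $\mathrm{OPT}$ is finite. By merging labels at distance zero, deleting edges of weight zero, and treating components separately, we may also assume that $d$ is a metric, $c>0$, and $G$ is connected.

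## 2. Random Partitions and Other Tools

We use four known results. A partition *cuts* an edge if it puts the endpoints in different clusters.

**THEOREM 2.1** (Klein, Plotkin, and Rao [13]). *There is a constant $\beta$ such that, given a $K_r$-minor-free graph with nonnegative edge lengths $\ell$ and a number $\Delta>0$, one can sample in polynomial time a partition with the following properties. Any two vertices of a cluster are at distance at most $\Delta$ in the graph, and each edge $e$ is cut with probability at most $\beta\ell_e/\Delta$.*

**THEOREM 2.2** (Kleinberg and Tardos [14]). *METRIC LABELING has a polynomial-time $O(\log k\log\log k)$-approximation algorithm. If the metric is uniform, one can find in polynomial time a labeling of cost at most $\min_f(\mathrm{asg}(f)+2\,\mathrm{sep}(f))$.*

For the second statement, their rounding is applied to their linear program with the separation term doubled.

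**THEOREM 2.3** (Le [17]). *Given a connected $K_r$-minor-free graph $\Gamma$ on $M\ge2$ vertices with positive edge lengths, one can sample in polynomial time a graph with edge lengths that contains $V(\Gamma)$ and has treewidth $O(\log M)$. In this graph no distance between vertices of $\Gamma$ decreases, and each is at most doubled in expectation.*

**THEOREM 2.4** (Lee and Naor [18]). *Let $(X,\delta)$ be a finite semimetric space whose restriction to $X_0\subseteq X$ is the path metric of a given $K_r$-minor-free graph. One can sample in polynomial time a map $\pi:X\to X_0$ that fixes $X_0$ pointwise and satisfies $\mathbb E\,\delta(\pi(x),\pi(y))=O(\delta(x,y))$ for all $x,y$.*

The next lemma is the exchange of lengths and capacities [20, 1].

**LEMMA 2.5.** *Let $b$ be a positive rational vector and let $0<\gamma\le1$. Suppose that every object in some family has a nonnegative load vector $\omega$ of polynomial bit length. Suppose also that a randomized polynomial-time procedure, given a positive vector $\ell$, returns an object with $\mathbb E[\omega\cdot\ell]\le b\cdot\ell$. Then one can compute an explicit distribution over objects with $\mathbb E\,\omega\le(1+\gamma)b$ in every coordinate, in expected time polynomial in the input size and $1/\gamma$.*

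*Proof.* Run the ellipsoid method on the system
$$\ell\ge0,\qquad b\cdot\ell=1,\qquad \omega\cdot\ell\ge1+\gamma\ \text{ for all objects}.$$
Given a candidate $\ell$ satisfying the first two conditions, increase it to a positive $\ell'$ with $b\cdot\ell'\le1+\gamma/2$. By Markov's inequality, a call to the procedure on $\ell'$ finds a violated constraint with probability at least $\gamma/4$. We therefore obtain polynomially many objects whose constraints are already infeasible. Linear programming duality gives the required distribution over them. ∎

The following is a variant of the scaling argument in [5].

**LEMMA 2.6.** *Let $\varphi$ map the vertices of a $K_r$-minor-free graph to a finite metric space $(X,d)$, and let $R:X\to(0,\infty)$ be $1$-Lipschitz. For an edge $uv$, put $\delta_{uv}=d(\varphi(u),\varphi(v))$ and $R_{uv}=\max\{R(\varphi(u)),R(\varphi(v))\}$. One can sample in polynomial time a partition such that:*

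1. *$d(\varphi(u),\varphi(v))\le R(\varphi(u))/16$ whenever $u,v$ are in the same cluster;*
2. *an edge $uv$ is cut with probability $O(\delta_{uv}/R_{uv})$, and is never cut if $\delta_{uv}\le R_{uv}/(40|X|)$.*

*Proof.* Give $uv$ the length $\delta_{uv}/R_{uv}$, and replace this length by $0$ if it is at most $1/(40|X|)$. Apply Theorem 2.1 with $\Delta=1/40$. This gives the second property.

If $u,v$ are in the same cluster, they are joined by a path of length at most $1/40$. Take its image under $\varphi$ and erase loops. Fewer than $|X|$ steps remain, so the ratios $\delta_e/R_e$ of these steps sum to at most $1/20$. Let $s$ be the sum of their $\delta_e$. Each of their $R_e$ is at most $R(\varphi(u))+s$. Hence $s/(R(\varphi(u))+s)\le1/20$, and $d(\varphi(u),\varphi(v))\le s\le R(\varphi(u))/19$. ∎

We also need the construction of Englert et al. [9], with a slightly different guarantee.

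**LEMMA 2.7.** *Given a connected $K_r$-minor-free graph with positive edge lengths $\ell$ and a nonempty vertex set $Z$, one can sample in polynomial time a map $\pi$ onto $Z$ that fixes $Z$ pointwise and has connected fibers. Writing $e(u)=\mathrm{dist}(u,\pi(u))$ and $h(u)=\mathrm{dist}(u,Z)$, we have*
$$\mathbb E\,e(u)=O(h(u)),\qquad \mathbb E\big[(e(u)+e(v))\,\mathbf 1_{\pi(u)\ne\pi(v)}\big]=O(\ell_{uv})$$
*for every vertex $u$ and every edge $uv$.*

*Proof.* Initially only $Z$ is mapped. Proceed in rounds $i=i_0,i_0+1,\dots$, where $2^{i_0+1}$ is smaller than every edge length. In round $i$, draw a fresh partition from Theorem 2.1 with $\Delta=2^i$, taking a single cluster once $2^i$ exceeds the diameter. Consider the components formed by the unmapped vertices and the uncut edges. If such a component has an uncut edge to a previously mapped vertex, choose one such vertex $w$ and map the whole component to $\pi(w)$.

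The fibers stay connected. By induction, a vertex mapped in round $i$ has $h(u)\le e(u)\le2^{i+1}$.

Whatever happened earlier, $u$ is mapped by the end of round $i$ unless that round cuts a fixed shortest path from $u$ to $Z$. This has probability at most $\beta h(u)/2^i$, which is at most $1/8$ once $2^i\ge8\beta h(u)$. Thus, conditioned on any outcome of the rounds up to $i$, the expectation of $e(u)$ is $O(2^i+h(u))$. Taking $i=i_0$ proves the first bound. It also proves the second when an endpoint lies in $Z$.

Otherwise, let $h=\min\{h(u),h(v)\}$, and let $I$ be the first round that maps $u$ or $v$. Then $h\le2^{I+1}$, so the expectation of $e(u)+e(v)$, given the rounds up to $I$, is $O(2^I+\ell_{uv})$. If $\pi(u)\ne\pi(v)$, then round $I$ cuts $uv$. Finally,
$$\mathbb E\big[2^I\,\mathbf 1_{\text{round }I\text{ cuts }uv}\big]\le\beta\ell_{uv}\sum_{i:\,2^{i+1}\ge h}\Pr[I\ge i]\le\beta\ell_{uv}\sum_{i:\,2^{i+1}\ge h}\frac{\beta h}{2^{i-1}}=O(\ell_{uv}).\qquad∎$$

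**LEMMA 2.8.** *For an instance with $p\ge2$ labels on a $K_r$-minor-free graph $\Gamma$ with at most $M$ vertices, $M\ge2$, one can find a labeling of cost at most $\min_f(\mathrm{asg}(f)+O(1)\,\mathrm{sep}(f))$. The expected time is $p^{O(\log M)}$ times a polynomial in the input size.*

*Proof.* We may assume that $\Gamma$ is connected. Given lengths $\ell$, sample a host graph from Theorem 2.3. Route every edge of $\Gamma$ along a shortest path of the host, and let $\hat c$ be the total weight routed through each host edge.

Apply Theorem 2.4 to the path metric of the union of the host and $\Gamma$, obtaining a map $\pi$ from the host to $V(\Gamma)$. For each host edge $xy$, place load $\hat c_{xy}$ on a shortest path of $\Gamma$ from $\pi(x)$ to $\pi(y)$. The total load $\omega$ satisfies $\mathbb E[\omega\cdot\ell]=O(c\cdot\ell)$. Lemma 2.5 gives an explicit distribution over hosts with $\mathbb E\,\omega\le O(1)\,c$.

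Solve the problem exactly on each host in its support, by dynamic programming, using weights $\hat c$ and zero assignment costs on the additional vertices. Return the best restriction to $V(\Gamma)$. By the triangle inequality, restriction does not increase the cost. For any $f$, the labeling $f\circ\pi$ of the host costs at most $\mathrm{asg}(f)+\sum_{uv}\omega_{uv}d(f(u),f(v))$. Averaging over the hosts finishes the proof. ∎

We will twice use the following observation. Given balls with centers $y$ and radii $s(y)$, scan them by increasing radius and keep each ball that is disjoint from those already kept. Then every $y$ is within $2s(y)$ of a kept center. We call this a *greedy packing*.

## 3. An Algorithm for Small Graphs

Fix an integer $H\ge2$. Let $B(x,\rho)$ be the closed ball in $T$, and put
$$\mathrm{lev}(x,\rho)=\lfloor\log_H|B(x,\rho)|\rfloor .$$
A *scale* is an integer power of $2$. A scale $\rho$ is a *jump* of $x$ if $\mathrm{lev}(x,2\rho)>\mathrm{lev}(x,\rho)$. Let $J(x;\alpha,\alpha')$ be the number of jumps of $x$ in $[\alpha,\alpha']$. Each label has at most $\log_Hk$ jumps in all.

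The algorithm of this section charges an edge only for the jumps between its own length and its distance from a given label $q$.

**THEOREM 3.1.** *Consider an instance on a $K_r$-minor-free graph $\Gamma$ with at most $M$ vertices, $M\ge2$, and assignment costs in $[0,Q]$. Given $q\in T$ and $\eta>0$, one can compute a labeling $g$ such that, for every labeling $\varphi$,*
$$\mathrm{cost}(g)\le\mathrm{asg}(\varphi)+\eta+O(1)\sum_{uv}c_{uv}\,\delta_{uv}\Big(1+J\big(\varphi(u);\delta_{uv},d(\varphi(u),q)\big)\Big).$$
*Here $\delta_{uv}=d(\varphi(u),\varphi(v))$, and either endpoint of each edge may be designated as $u$. The expected time is $(H\log2k)^{O(\log M)}$ times a polynomial in the input size and $Q/\eta$.*

For a labeling $g$ of $\Gamma$, put
$$w_g(u)=a(u,g(u))+\tfrac12\sum_vc_{uv}\,d(g(u),g(v)),\qquad w_g(U)=\sum_{u\in U}w_g(u).$$
Thus $\mathrm{cost}(g)=w_g(V(\Gamma))$. Write $c(\partial U)$ for the weight of the edges leaving $U$. We first show how to combine several labelings into one that competes with their combinations on every vertex set simultaneously.

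Let $g_1,\dots,g_p$ be labelings of cost at most $MQ$, where $g_i$ takes values in $B(y_i,\varrho_i)$. Let $y_0,\varrho_0$ satisfy $d(y_0,y_i)+\varrho_i\le\varrho_0$ for all $i\ge1$. Consider two metrics on $\{0,\dots,p\}$, given for $i\ne j$ by
$$\Delta(i,j)=d(y_i,y_j)+\varrho_i+\varrho_j\qquad\text{and}\qquad\Delta(i,j)=2\varrho_0 .$$
We speak of *metric fusion* and *uniform fusion*, respectively.

**LEMMA 3.2.** *Given $\eta'>0$, in either case one can compute a labeling $g$ of cost at most $MQ$, with $g(u)\in\{g_1(u),\dots,g_p(u)\}$ for all $u$, such that for every vertex set $U$ and every $\iota:U\to\{1,\dots,p\}$,*
$$w_g(U)\le\sum_{u\in U}w_{g_{\iota(u)}}(u)+O(1)\Big(\sum_{uv\subseteq U}c_{uv}\Delta(\iota(u),\iota(v))+\varrho_0\,c(\partial U)\Big)+\eta'.$$
*The expected time is polynomial in the input size and $Q/\eta'$, multiplied by $(p+1)^{O(\log M)}$ for metric fusion.*

*Proof.* Maintain a current labeling $g_0$, initially $g_1$. Form an auxiliary instance with labels $0,\dots,p$, metric $\Delta$, and assignment cost $w_{g_i}(u)$ for giving $u$ the label $i$. A solution $\iota'$ yields the labeling $u\mapsto g_{\iota'(u)}(u)$. Its cost is at most the auxiliary cost of $\iota'$, because edges with equal indices are paid for by the terms $w$ and the other edges by $\Delta$.

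Solve the auxiliary instance by Lemma 2.8 or Theorem 2.2, as appropriate. If the resulting labeling is cheaper than $g_0$ by at least $\eta'$, replace $g_0$ and repeat. There are at most $MQ/\eta'$ replacements.

On termination, compare the last auxiliary solution with $\iota$, extended by $0$ outside $U$. Cancelling $w_{g_0}(V(\Gamma)\setminus U)$ and using $\Delta(i,0)\le2\varrho_0$ gives the inequality for $g=g_0$. ∎

We compute a labeling $g_{x,\rho}$ for each label $x$ and scale $\rho$. It is meant to be good wherever $\varphi$ takes values in $B(x,\rho)$. Given $x$ and $\rho$, let $s_0(y)$ be the least $s\ge0$ with $|B(y,s)|\ge|B(x,2\rho)|/H$, and put
$$s(y)=\max\big\{\rho/k,\ \min\{\rho,\ d(y,q),\ s_0(y)\}\big\}.$$
The function $s$ is positive and $1$-Lipschitz.

Take a greedy packing of the balls $B(y,s_0(y))$ with $y\in B(x,\rho)$ and $s_0(y)<\rho$. These balls lie in $B(x,2\rho)$, so at most $H$ are kept. Let $N$ consist of their centers together with $x$ and $q$. Every $y\in B(x,\rho)$ is within $2s(y)$ of $N$.

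Let $d_{\min}$ be the least distance between distinct labels, and let $\rho_{\max}$ be the least scale that is at least the diameter of $T$.

**The Fusion Procedure**

> For scales $\rho<d_{\min}$, let $g_{x,\rho}$ be the constant labeling $x$.
>
> **for** the scales $\rho\in[d_{\min},\rho_{\max}]$ in increasing order, and all $x\in T$, **do**
>
> 1. Compute $s$ and $N$.
> 2. For each $y\in N$ and each scale $\sigma\in(\rho/(2k),\rho]$, let $h_{y,\sigma}$ be the uniform fusion of the labelings $g_{z,\sigma/8}$ with $z\in B(x,\rho)\cap B(y,4\sigma)$, using $(y_0,\varrho_0)=(y,5\sigma)$. Skip the pair if there is no such $z$.
> 3. Let $g_{x,\rho}$ be the metric fusion of the $h_{y,\sigma}$, with balls $B(y,5\sigma)$, using $(y_0,\varrho_0)=(x,10\rho)$.
>
> **endfor**
>
> Return $g_{q,\rho_{\max}}$.

By induction, $g_{x,\rho}$ takes values in $B(x,2\rho)$, so the fusions satisfy the hypotheses of Lemma 3.2. Each metric fusion has at most $(H+2)(\log k+2)$ inputs. We take $\eta'$ to be $\eta/(2M)$ divided by the number of scales in the loop. The running time is then as stated.

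*Proof of Theorem 3.1.* Fix $\varphi$. For the analysis we construct a random hierarchy of *regions* $(U,x,\rho)$ with $\varphi(U)\subseteq B(x,\rho)$, starting from $(V(\Gamma),q,\rho_{\max})$. If $\rho<d_{\min}$, the region is a leaf, and $w_{g_{x,\rho}}(U)=\sum_{u\in U}a(u,\varphi(u))$.

Otherwise, partition $\Gamma[U]$ by Lemma 2.6 with $R=s$. For each cluster $C$, choose $z_C\in\varphi(C)$ and let $\sigma_C$ be the largest scale not exceeding $s(z_C)$. Choose $y_C\in N$ within $4\sigma_C$ of $z_C$. Since $s(z_C)/16<\sigma_C/8$, the triple $(C,z_C,\sigma_C/8)$ is a region, and we make it a child. Note that $\sigma_C=O(s(\varphi(u)))$ for all $u\in C$.

Apply Lemma 3.2 to $g_{x,\rho}$, giving the vertices of $C$ the index $(y_C,\sigma_C)$. Then apply it to each $h_{y,\sigma}$ on the union of the clusters with that index. This yields
$$w_{g_{x,\rho}}(U)\le\sum_Cw_{g_{z_C,\sigma_C/8}}(C)+O(1)\Big(\rho\,c(\partial U)+\sum_{uv\subseteq U\text{ cut}}c_{uv}\big(\delta_{uv}+s(\varphi(u))\big)\Big)+2|U|\eta'.\tag{3.1}$$

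Sum (3.1) over the hierarchy. The additive terms total at most $\eta$. Once an edge is cut, it appears in the boundary terms of the later regions containing its endpoints. Their radii decrease geometrically, so these terms are absorbed by the term for the cut.

Say that $uv$ is *at risk* in a nonleaf region if both endpoints lie in it and $\delta_{uv}>\rho/(40k^2)$. By Lemma 2.6, an edge can be cut only when it is at risk. Each time it is at risk, its conditional expected contribution is $O(c_{uv}\delta_{uv})$. It remains to bound, in every outcome, the number of regions in which it is at risk.

Put $\delta=\delta_{uv}$, $x^*=\varphi(u)$, and $D=d(x^*,q)$. Let $(U_t,x_t,\rho_t)$, $t=0,1,\dots$, be the regions containing $u$. The steps $t$ at which the edge is at risk are consecutive and satisfy $\delta/2\le\rho_t<40k^2\delta$. Call $t$ a *floor step* if the function $s$ of that region has $s(x_{t+1})=\rho_t/k$. A floor step divides the radius by at least $8k$, so at most three of the steps at risk are floor steps.

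At any other step, $\rho_{t+1}\le d(x_{t+1},q)/8\le(D+\rho_{t+1})/8$. So after the first such step all radii are at most $D/7$. Moreover $2\rho_{t+1}<s_0(x_{t+1})$, which gives
$$|B(x^*,4\rho_t)|\ge|B(x_t,2\rho_t)|>H\,|B(x_{t+1},2\rho_{t+1})|\ge H\,|B(x^*,\rho_{t+1})|.$$
Hence $x^*$ has a jump in $[\rho_{t+1},2\rho_t]$. For all but the first and last of these steps at risk, the interval lies in $[\delta/2,D]$. No scale belongs to more than two of the intervals. The edge is therefore at risk $O(1+J(x^*;\delta,D))$ times. Taking expectations proves the theorem. ∎

## 4. An $O(\sqrt{\log m\log\log m})$-Approximation Algorithm

Fix an integer $L\ge1$ and put $M=\max\{2,\lceil n^{1/L}\rceil\}$. A *piece* is a connected set $S\subseteq V$. For $u\in S$, let $b_S(u)$ be the weight of the edges from $u$ to $V\setminus S$.

A *split* of a piece $S$ with $|S|\ge2$ consists of the following.

- A set $Z\subseteq S$ of at most $M$ *centers*, and a map $\pi:S\to Z\cup\{*\}$. Let $E_\pi$ be the set of edges $uv\subseteq S$ for which $\pi(u)$ and $\pi(v)$ are distinct centers, each with a fixed orientation. The multigraph $\Gamma_S$ on $Z$ with an edge $\pi(u)\pi(v)$ of weight $c_{uv}$ for each $uv\in E_\pi$ must be $K_r$-minor-free.
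- A partition of $S$ into pieces, its *children*. Each child has at most $\max\{1,|S|/M\}$ vertices, and $\pi$ is constant on it.
- For each $uv\in E_\pi$, a random *route* $\Pi_{uv}$. This is a walk in $G[S]$ that visits $\pi(u),u,v,\pi(v)$ in this order, and whose last vertex is uniformly distributed on a set of at least $|S|/M$ vertices.

The routes are used only in the analysis.

Let $f$ be a labeling of $G$ and let $q_S$ be a label, called the *anchor* of $S$. A child $C$ receives the anchor $q_C=f(\pi(C))$ if $\pi(C)\in Z$, and $q_C=q_S$ if $\pi(C)=*$. With $C(u)$ denoting the child containing $u$, put
$$A_S=\sum_{uv\subseteq S}c_{uv}\,d(f(u),f(v)),\qquad D_S=\sum_{u\in S}b_S(u)\,d(f(u),q_S),$$
$$X_S=\sum_{uv\subseteq S}c_{uv}\,d(q_{C(u)},q_{C(v)})+\sum_{u\in S}b_S(u)\,d(q_{C(u)},q_S).$$

**LEMMA 4.1.** *There is a constant $\kappa$ such that, for each piece $S$ with $|S|\ge2$, one can compute in expected polynomial time a distribution over splits with the following properties.*

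*(a) For all $f$ and $q_S$,*
$$\mathbb E\Big[2\sum_CD_C+X_S\Big]\le(1+1/L)\,2D_S+\kappa A_S.$$

*(b) For every nonnegative function $\psi$ on the edges of $G[S]$, counting the edges of a route with multiplicity,*
$$\mathbb E\sum_{uv\in E_\pi}c_{uv}\sum_{e\in\Pi_{uv}}\psi(e)\le\kappa\sum_{e\subseteq S}c_e\,\psi(e).$$

*Proof.* If $|S|\le M$, let $Z=S$, let $\pi$ be the identity, and let each route be the edge itself. Both properties are immediate. So assume $|S|>M$.

Obtain $S^+$ from $G[S]$ by adding a vertex $*$ adjacent to every $u$ with $b_S(u)>0$. We first construct a random split for given positive lengths $\ell$ on $S^+$. Distances are measured in $G[S]$, except that $t(u)\in(0,\infty]$ denotes the distance from $u$ to $*$ in $S^+$.

Let $R(u)>0$ be the least radius at which the ball around $u$ has at least $|S|/M$ vertices. This function is $1$-Lipschitz. Let $Z$ be the set of centers of a greedy packing of these balls. Then $|Z|\le M$ and $\mathrm{dist}(u,Z)\le2R(u)$. Draw a map $\pi_0:S\to Z$ from Lemma 2.7. There is a constant $C_0$ with
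$$\mathbb E\,\mathrm{dist}(u,\pi_0(u))\le C_0R(u)/3 .$$

Independently, draw a partition from Lemma 2.6, with $\varphi$ the identity. Each cluster has fewer than $|S|/M$ vertices. Call a cluster *lazy* if it contains a vertex $w$ with $t(w)\le C_0R(w)$. Then $t(u)=O(R(u))$ throughout a lazy cluster.

Put $\pi=*$ on the lazy clusters and $\pi=\pi_0$ elsewhere. The children are the components of the intersections of clusters with fibers of $\pi$. Since the fibers of $\pi_0$ are connected, $\Gamma_S$ is a minor of $G$.

Let $P_u$ be a shortest path from $u$ to $\pi(u)$, taken in $S^+$ if $\pi(u)=*$ and in $G[S]$ otherwise. The route $\Pi_{uv}$ follows $P_u$ backwards, then $uv$, then $P_v$. It ends with a *tail*, which is a shortest path from $\pi(v)$ to a uniformly random vertex of the packed ball of $\pi(v)$. That ball does not contain $\pi(u)$, so the tail is no longer than the rest of the route.

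Define a load vector $\omega$ on $S^+$ by placing:

1. load $2b_{C(u)}(u)$ on $P_u$, for every $u$;
2. load $b_S(u)$ on $P_u$ and on the edge $u*$, whenever $\pi(u)\in Z$ and $b_S(u)>0$;
3. load $c_{uv}$ on $P_u$, $uv$, and $P_v$, whenever $\pi(u)\ne\pi(v)$;
4. load $c_{uv}$ on the tail of $\Pi_{uv}$, averaged over its last vertex, for $uv\in E_\pi$.

Write $b_{C(u)}(u)$ as $b_S(u)$ plus the weight of the edges from $u$ to other children. Consider first the loads proportional to $b_S(u)$, conditioned on the clusters. If $u$ is in a lazy cluster, they contribute $2b_S(u)t(u)\le2b_S(u)\ell_{u*}$ to $\omega\cdot\ell$. Otherwise they contribute $b_S(u)(3\ell(P_u)+\ell_{u*})$. The expectation of this is again at most $2b_S(u)\ell_{u*}$, because $C_0R(u)<t(u)\le\ell_{u*}$.

All other loads come from edges $uv$ between different children. Each contributes $O(c_{uv}(\ell(P_u)+\ell_{uv}+\ell(P_v)))$. There are two ways in which this can happen.

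- The edge joins different clusters. This has probability $O(\ell_{uv}/R_{uv})$, and given the clusters, both paths have expected length $O(R_{uv})$.
- The edge lies in a cluster that is not lazy, and $\pi_0(u)\ne\pi_0(v)$. This case is covered by the second bound of Lemma 2.7.

In total, for a constant $\kappa_0$,
$$\mathbb E[\omega\cdot\ell]\le\kappa_0\sum_{e\subseteq S}c_e\ell_e+2\sum_ub_S(u)\ell_{u*}.$$

Lemma 2.5, with $\gamma=1/L$, now gives a distribution with $\mathbb E\,\omega_e\le2\kappa_0c_e$ and $\mathbb E\,\omega_{u*}\le(1+1/L)\,2b_S(u)$. Property (b) follows from items 3 and 4. For (a), give $uv$ the length $d(f(u),f(v))$ and give $u*$ the length $d(f(u),q_S)$. By the triangle inequality, the load-weighted length of items 1–3 is at least $2\sum_CD_C+X_S$. ∎

For a labeling $g$ of a piece $S$ and a label $q$, define
$$F_S(g,q)=\sum_{u\in S}\big(a(u,g(u))+b_S(u)\,d(g(u),q)\big)+\sum_{uv\subseteq S}c_{uv}\,d(g(u),g(v)).$$
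For each piece $S$ that it generates and each label $q$, the algorithm computes a labeling $g_{S,q}$ of $S$. We write $F(S,q)=F_S(g_{S,q},q)$.

**The Labeling Procedure**

> 1. Compute a labeling by the first part of Theorem 2.2, and let $Q$ be its cost. If $Q=0$, return it. Otherwise put $\eta=Q/(nk)$.
> 2. Starting from $V$, recursively split every piece with at least two vertices, sampling independently from Lemma 4.1.
> 3. For each singleton piece and each $q$, minimize $F_S(\cdot,q)$ exactly.
> 4. **for** the other pieces $S$ from the bottom up, and all $q\in T$, **do**
>    - For $z\in Z$, let $m_z$ be the weight of the edges from $\pi^{-1}(z)$ to $(V\setminus S)\cup\pi^{-1}(*)$.
>    - Let the cost of assigning label $x$ to $z$ be $\min\{Q,\ m_z\,d(x,q)+\sum_{C:\,\pi(C)=z}F(C,x)\}$.
>    - Label $\Gamma_S$ by Theorem 3.1, with the given $q$ and $\eta$. Call the result $\varphi'$, and put $\varphi'(*)=q$.
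>    - Let $g_{S,q}$ agree with $g_{C,\varphi'(\pi(C))}$ on each child $C$.
> 5. For a fixed label $q_V$, return the cheaper of $g_{V,q_V}$ and the labeling of step 1.

From now on, $f$ is an optimal labeling and $A=\mathrm{sep}(f)$. The label $q_V$ and the splits determine all anchors. Every piece at depth $L$ is a singleton. For convenience, a singleton appearing earlier is repeated down to depth $L$, with the same anchor and with $X_S=0$.

For a split piece $S$ and $uv\in E_\pi$, put $x_{uv}=f(\pi(u))$ and $\delta_{uv}=d(f(\pi(u)),f(\pi(v)))$. Define
$$Y_S=\sum_{uv\in E_\pi}c_{uv}\,\delta_{uv}\,J\big(x_{uv};\delta_{uv},d(x_{uv},q_S)\big),$$
and put $Y_S=0$ for singletons.

**CLAIM 4.2.** *The returned labeling costs at most*
$$\mathrm{asg}(f)+\sum_{S\text{ at depth }L}D_S+O(1)\sum_S(X_S+Y_S)+O(\mathrm{OPT}).$$

*Proof.* Consider step 4 with $q=q_S$. By the triangle inequality, $F(S,q_S)$ is at most $\sum_{C:\,\pi(C)=*}F(C,q_S)$ plus the cost of $\varphi'$ computed without the cap $Q$. If the cap affects that cost, then the capped cost is at least $Q$. In both cases, comparing $\varphi'$ with $f|_Z$ by Theorem 3.1 gives
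$$\min\{Q,F(S,q_S)\}\le\sum_C\min\{Q,F(C,q_C)\}+O(X_S+Y_S)+\eta .$$
For $S=\{u\}$ we have $F(S,q_S)\le a(u,f(u))+D_S$. Sum over the hierarchy. Fewer than $n$ pieces are split, and $n\eta=Q/k=O(\mathrm{OPT})$. ∎

**CLAIM 4.3.** *For every depth $i$, $\mathbb E\sum_{S\text{ at depth }i}D_S=O(LA)$. Moreover, $\mathbb E\sum_SX_S=O(LA)$.*

*Proof.* Let $D_i$ and $X_i$ be the expected sums at depth $i$. Then $D_0=0$, and Lemma 4.1(a) gives $2D_{i+1}+X_i\le(1+1/L)\,2D_i+\kappa A$. Hence $2D_i\le e\kappa LA$. Summing the same inequalities over $i<L$ gives the second bound. ∎

The direct bound $J\le\log_Hk$ gives only $\mathbb E\sum_SY_S=O(L\log_Hk)\,A$. The next lemma replaces this product by a sum.

**LEMMA 4.4.** $\displaystyle\mathbb E\sum_SY_S=O(L\log2L+\log_Hk)\,A.$

We deduce the main results first and prove the lemma afterwards.

**THEOREM 4.5.** *Fix $r$. For all integers $1\le L\le n$ and $H\ge2$, there is a randomized algorithm for METRIC LABELING on $K_r$-minor-free graphs with expected cost $O(L\log2L+\log_Hk)\cdot\mathrm{OPT}$. Its expected running time is $(H\log2k)^{O(1+(\log n)/L)}$ times a polynomial in the input size.*

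*Proof.* Combine Claims 4.2 and 4.3 with Lemma 4.4. The procedure invokes Lemma 4.1 fewer than $n$ times. It invokes Theorem 3.1 fewer than $nk$ times, with $Q/\eta=nk$ and $\log M=O(1+(\log n)/L)$. ∎

**COROLLARY 4.6.** *For every fixed $r$, METRIC LABELING on $K_r$-minor-free graphs has a randomized algorithm with polynomial expected running time and expected approximation ratio $O(\sqrt{\log m\log\log m})$. Here $m=\min\{n,k\}$, replaced by $16$ if it is smaller.*

*Proof.* The case $n=1$ is trivial. Otherwise take
$$L=\big\lceil\sqrt{\log m/\log\log m}\,\big\rceil,\qquad H=\big\lceil k^{L/\log m}\big\rceil .$$
Then $\log_Hk\le(\log m)/L$, which gives the ratio. For the running time, note that $\log2k\le H^{O(1)}$. Since $\log n\log k/\log m\le\max\{\log n,\log k\}$, we also have $(1+(\log n)/L)\log H=O(\log nk)$. ∎

*Proof of Lemma 4.4.* For a vertex $w$, let $S_j(w)$ be its piece at depth $j$, and put $t_j(w)=d(f(w),q_{S_j(w)})$. Call a depth $i$ *final* for $(w,\rho)$ if
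$$t_i(w)\ge\rho/4\qquad\text{and}\qquad t_j(w)<\rho/4\ \text{ for all } j\in[i+2,L].$$
At most two depths are final for any given $(w,\rho)$.

Call a scale $\rho$ *critical* for $w$ if $\mathrm{lev}(f(w),4\rho)>\mathrm{lev}(f(w),\rho/2)$. Each vertex has at most $3\log_Hk$ critical scales. If $\rho$ is a jump of a label within $\rho/2$ of $f(w)$, then $\rho$ is critical for $w$.

Write $|e|$ for the distance between the $f$-labels of the endpoints of an edge $e$, and $|\Pi|=\sum_{e\in\Pi}|e|$. Then $\delta_{uv}\le|\Pi_{uv}|$.

The split pieces with $|S|<2M$ have only singleton children, so they are pairwise disjoint. By Lemma 4.1(b), they contribute at most $\kappa A\log_Hk$ in expectation.

Now condition on the hierarchy down to depth $i$, and fix a piece $S$ at that depth with $|S|\ge2M$. Necessarily $i\le L-2$. Draw the split of $S$ and its routes. Independently, draw a second copy of the whole hierarchy below $S$, including a fresh split of $S$. We use primes for its pieces $S'_j(w)$ and its quantities $t'_j(w)$.

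For $uv\in E_\pi$, say that $\Pi_{uv}$ *escapes* if its last vertex lies outside $S'_{i+2}(u)$. That piece has at most $\max\{1,|S|/M^2\}\le|S|/(2M)$ vertices. So, given the split and the second copy, the route escapes with probability at least $1/2$. At the cost of a factor $2$, we may therefore count in $Y_S$ only the edges whose routes escape.

Fix such an edge, and abbreviate $\Pi=\Pi_{uv}$, $\delta=\delta_{uv}$, and $x=x_{uv}$. We may assume $\delta>0$. We must pay $c_{uv}\delta$ for each jump $\rho$ of $x$ with $\delta\le\rho\le d(x,q_S)$. Put $K=8L^3$, and divide these jumps into three cases.

*Case 1: $|\Pi|>\rho/K$.* There are at most $1+\log(K|\Pi|/\delta)$ such scales. As $\delta\log(|\Pi|/\delta)\le|\Pi|$, they cost $O(\log K)\,c_{uv}|\Pi|$. By Lemma 4.1(b), the expected total for $S$ is $O(\log K)\,A_S$. Over all pieces it is $O(L\log2L)\,A$.

*Case 2: $|\Pi|\le\rho/K$, and $t'_j(w)\ge\rho/4$ for some vertex $w$ of $\Pi$ and some $j\in[i+2,L]$.* Since $\Pi$ escapes, it is not contained in any piece of the second copy at depth $i+2$. Hence it is not contained in $S'_j(w)$, and it has an edge with exactly one endpoint $w_1$ in $S'_j(w)$. This endpoint satisfies $t'_j(w_1)\ge\rho/4-|\Pi|\ge\rho/8$.

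For an edge $e=w_1w_2$ of $G[S]$, let $\psi(e)$ be the sum of $t'_j(w_1)+t'_j(w_2)$ over the depths $j\in[i+2,L]$ at which the second copy separates $w_1$ from $w_2$. We have $\delta\le\rho/K$, and the scales $\rho\le8t'_j(w_1)$ sum to at most $16t'_j(w_1)$. So all jumps in this case together cost at most
$$\frac{16}{K}\,c_{uv}\sum_{e\in\Pi}\psi(e).$$
The function $\psi$ is independent of the split and its routes, so Lemma 4.1(b) applies to it. Also,
$$\sum_{e\subseteq S}c_e\psi(e)\le\sum_{j=i+2}^L\ \sum_{S'\text{ at depth }j}D_{S'},$$
where $S'$ ranges over the pieces of the second copy. That copy has the same conditional distribution as the actual hierarchy below $S$. Summing over $S$, $i$, and $j$, and using Claim 4.3, the expected total is $O(L^2\cdot LA/K)=O(A)$.

*Case 3: neither of the above holds.* Every vertex $w$ of $\Pi$ has $d(f(w),x)\le\rho/K$. Thus $\rho$ is critical for $w$, and $t_i(w)\ge\rho-\rho/K\ge\rho/4$. Since Case 2 does not hold, $i$ is final for $(w,\rho)$ in the second copy.

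Fix an endpoint $w_e$ of each edge $e$ of $G$. Let $\nu_i(e)$ be the number of critical scales $\rho$ of $w_e$ such that $i$ is final for $(w_e,\rho)$, and define $\nu'_i(e)$ in the same way from the second copy. Since $\delta\le\sum_{e\in\Pi}|e|$, all jumps in this case together cost at most
$$c_{uv}\sum_{e\in\Pi}|e|\,\nu'_i(e).$$
Again by independence, Lemma 4.1(b), and equality of distributions, the expected total for $S$ is at most $\kappa\,\mathbb E\sum_{e\subseteq S}c_e|e|\,\nu_i(e)$. In every outcome, $\sum_i\nu_i(e)\le6\log_Hk$. The expected total over all pieces is therefore $O(\log_Hk)\,A$.

Adding the three cases proves the lemma. ∎
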